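# Unbiased multi-index estimation for log Gaussian models with log-correlated priors

Claude

*Autonomous unpublished manuscript*

**Abstract.** Randomized multi-index methods for the log Gaussian Cox and log Gaussian process models need the smoothness exponent $r$ of the spectral prior to exceed 1 in order to reach the canonical cost MSE$^{-1}$. We ask how small $r$ can be. The models survive down to $r=0$, where the prior is log-correlated and the intensity is a singular Gaussian multiplicative chaos. We show that at this endpoint no hierarchy of Cox likelihoods computed from the Fourier coefficients can meet the usual rate conditions. We then construct an exactly unbiased estimator of posterior expectations with finite variance and finite expected cost, in every dimension and throughout the subcritical range. It randomizes over multi-indices of variable length, which record the scales at which pairs of points come close together.

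## 1 Introduction

Two standard models for a spatial point pattern take the intensity, or the sampling density, proportional to $e^{x}$ for a Gaussian field $x$. Their likelihoods contain $\int e^{x(z)}dz$, so a posterior expectation $\pi(\varphi)$ cannot be computed without some approximation of the field.

Multilevel Monte Carlo [10] and multi-index Monte Carlo [13] spread the work over many resolutions. If the variance of the increments falls faster than their cost grows, a mean squared error (MSE) of $\varepsilon^2$ costs $O(\varepsilon^{-2})$, the canonical complexity. Under the same condition, drawing the resolution at random removes the discretization bias [18, 9]. Law, Walton, Yang and Jasra [16] developed a multi-index sequential Monte Carlo (MISMC) ratio estimator for inference, and Liang, Yang, Cotter and Law [17] gave its randomized version (rMISMC). For their spectral prior of smoothness $r$, the reported rates are canonical when $r>1$, and both papers use $r=1.6$.

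Other methods avoid discretization by thinning. They need a bounded link function [1, 11], or a diffusion whose paths can be bounded exactly [12]. Canonical complexity has also been proved for integrals of exponentials of Gaussian processes arising in rough volatility [7]. In all of these works $e^x$ is a function.

Our question is how rough the prior of [17] can be made before canonical complexity is lost. The difficult case is $r=0$. The prior is then log-correlated, like the de Wijs process of spatial statistics [5], and $e^x\,dz$ becomes a Gaussian multiplicative chaos [14]. This is a singular measure whose mass has only finitely many moments, possibly fewer than two. We prove that the rate conditions of [17] cannot hold there (Proposition 3.1). We also prove that canonical complexity can nevertheless be attained, with no bias at all, whenever the model exists (Theorem 3.1 and Corollary 4.1). We know of no earlier canonical complexity result, biased or unbiased, for nonlinear functionals of a chaos measure.

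The construction resolves the field finely near the data and coarsely elsewhere. Kahane's Gaussian interpolation [14] expresses the resulting error as an integral over close pairs of points. Each pair is treated as two more data points, and the step is repeated. Several ingredients are borrowed. Nested interpolation parameters come from cluster expansions [8]. Colliding points are controlled by dividing local masses by the total mass, as in the fusion estimates of Liouville theory [15]. The quadrature uses a higher-order form of the antithetic differences of [6].

Section 2 describes the models. Section 3 gives the obstruction, the estimator and its theory. Section 4 checks the assumptions for the spectral priors. The proofs for Section 3 are in Appendix A.

## 2 Motivating problems

### 2.1 Log Gaussian models

Let $x$ be the centred real Gaussian field on the torus $[0,2]^D$ with covariance
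$$K(z,z')=\sum_{\mathbf k\in\mathbb Z^D\setminus\{0\}}\rho_{\mathbf k}^2\,e^{\pi i\,\mathbf k\cdot(z-z')}.$$
For $\theta_2,\theta_3>0$ we consider the two spectra
$$\rho_{\mathbf k}^2=\theta_2\prod_{i=1}^D(\theta_3+\mathbf k_i^2)^{-(r+1)/2},\qquad \rho_{\mathbf k}^2=\theta_2(\theta_3+\|\mathbf k\|^2)^{-(r+D)/2}.\tag{1}$$
The first is the product spectrum of [17]. The second is its isotropic (Matérn) counterpart, and the two agree when $D=1$.

On $\Omega=[0,1]^D$, let $M$ be the martingale limit of $\exp(x_\alpha-\frac12\operatorname{Var}x_\alpha)\,dz$ along increasing Fourier truncations $x_\alpha$. We say that the model *exists* if $M\neq0$. There are three cases.

* If $r>0$, then $M$ is a constant multiple of $e^{x(z)}dz$.
* If $r=0$ and the spectrum is isotropic, then $K(z,z')+\lambda\log\|z-z'\|$ is continuous, where $\lambda=2\pi^{D/2}\theta_2/\Gamma(D/2)$. The model exists exactly in the subcritical range $\lambda<2D$, and $M$ is then singular and has no atoms [14, 19]. Any decomposition of $x$ into independent continuous fields gives the same limit $M$ [3, Theorem 1.1 and the argument of Section 5].
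* If $r<0$, or if $r=0$ for the product spectrum with $D\ge2$, then $M=0$. Indeed, the truncation at frequency $2^l$ has variance $\sigma_l^2$ with $\sigma_l^2/l\to\infty$, while its expected maximum is $O(\sigma_l\sqrt l)$.

### 2.2 The posterior distribution

In the log Gaussian Cox (LGC) model the data form a Poisson process with intensity $e^{\theta_1}M$. In the log Gaussian process (LGP) model they are i.i.d. from $M/M(1)$, where $M(h)=\int h\,dM$. Fix distinct observations $\mathbf z=(z_1,\dots,z_n)$ with $n\ge1$, and put
$$M_{\mathbf z}(dz)=e^{\sum_iK(z_i,z)}M(dz),\qquad c_{\mathbf z}=e^{\sum_{i<i'}K(z_i,z_{i'})}.$$
For $\Psi\ge0$, the Cameron–Martin formula for chaos measures [4, Chapter 3] gives
$$\mathbb E\int\Psi(M,\mathbf z)\,M^{\otimes n}(d\mathbf z)=\int c_{\mathbf z}\,\mathbb E\Psi(M_{\mathbf z},\mathbf z)\,d\mathbf z .$$

Let $\mathbf h=(1,h_1,\dots,h_d)$ with measurable $|h_i|\le1$. Our quantities of interest are functions $\varphi(y)$ of $y=(y_0,\dots,y_d)=M(\mathbf h)$. By the formula above,
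$$\pi(\varphi)=\frac{f(\varphi\mathsf L)}{f(\mathsf L)},\qquad f(g):=c_{\mathbf z}\,\mathbb E\,g(M_{\mathbf z}(\mathbf h)),\tag{2}$$
where $\mathsf L(y)=\exp(-e^{\theta_1}y_0)$ for LGC and $\mathsf L(y)=y_0^{-n}$ for LGP. For $r>0$ these are the posteriors of [17], up to a shift of $\theta_1$. The quantity of interest used there is a multiple of $y_0$.

## 3 Randomized multi-index estimation for multiplicative chaos

We write $|\cdot|$ for the maximum norm, which also defines distances, and $\|\cdot\|_q$ for the $L^q$ norm of a random variable. Positive constants $C,c$ may depend on the model, the data, $g$ and any fixed moment order.

### 3.1 Original rMISMC ratio estimator

The rMISMC estimator uses likelihood approximations $\mathsf L_\alpha$, $\alpha\in\mathbb Z_+^D$, and their mixed differences $\Delta\mathsf L_\alpha$. Its complexity theorem requires
$$\mathbb E(\Delta\mathsf L_\alpha)^2\le C\prod_i2^{-\alpha_i\beta_i},\qquad \mathrm{COST}(\Delta\mathsf L_\alpha)\le C\prod_i2^{\alpha_i\gamma_i},\qquad\beta_i>\gamma_i.\tag{3}$$
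At $r=0$ the posterior has no density with respect to the prior, because $\sum_iK(z_i,\cdot)$ has infinite Cameron–Martin norm. Recentring the prior as in (2) restores a likelihood, but it does not restore (3).

**Proposition 3.1.** *Take the isotropic prior with $r=0$ and $\lambda<2D$, and let $\Phi=\exp(-e^{\theta_1}M_{\mathbf z}(1))$. Suppose that a randomized algorithm adaptively reads a finite set $\mathcal S$ of real Fourier coefficients of $x$ and returns $\widehat\Phi$ with $\mathbb E[\widehat\Phi\mid x]=\Phi$. Then $\mathbb E\widehat\Phi^2=\infty$ or $\mathbb E\,\#\mathcal S=\infty$.*

*Proof.* See Appendix A.1. ∎

Suppose that a hierarchy converging to $\Phi$ satisfied (3), with each coefficient read costing one unit. Drawing $\alpha$ with probability $p_\alpha\propto\prod_i2^{-\alpha_i(\beta_i+\gamma_i)/2}$ and returning $\Delta\mathsf L_\alpha/p_\alpha$ would contradict the proposition. The estimator below avoids this obstruction because it is unbiased only after the field has been integrated out.

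### 3.2 Locally refined version

**Assumption 3.1.** $K=\sum_{j\ge0}\Gamma_j$ for positive semidefinite kernels $\Gamma_j$ on $\Omega$, called layers. There are $C$ and $0<\sigma^2<2D\log2$ such that:

* (R) $\Gamma_j(z,z')=0$ if $j\ge1$ and $|z-z'|\ge2^{-j}$;
* (S) $\Gamma_j(z,z)\le\sigma^2$ if $j\ge1$;
* (L) $|\Gamma_j(u,z)-\Gamma_j(u,z')|\le C2^j|z-z'|$ for all $j\ge0$.

In the rest of this section $K$ is any such kernel, and $M$ is the martingale limit built from its layers.

**Assumption 3.2.** The function $g$ is smooth near the cone $\mathsf C=\{y:|y|=y_0>0\}$. There are $C$ and $n_0\ge0$ such that $\|g^{(k)}(y)\|\le C^{k+1}k!\,y_0^{-k-n_0}$ for all $k\ge0$ and $y\in\mathsf C$.

Both likelihoods satisfy this. So does $\varphi\mathsf L$ when $\varphi$ is a polynomial (LGC), or when $\varphi$ is $y_0$ or a polynomial in the ratios $y_i/y_0$ (LGP).

Arithmetic operations, elementary functions, uniform and normal variates, and evaluations of $\mathbf h$ or of a layer each cost one unit. A directional derivative of $g$ of order $k$ costs at most $C^{k+1}$.

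**Truncated kernels.** For a list $\mathbf s=(s_1,\dots,s_H)$ of distinct points of $\Omega$, define
$$\kappa(z;\mathbf s)=\#\{j\ge1:\operatorname{dist}(z,\mathbf s)<2^{-j}\},\qquad S_l=\{z\in\Omega:\kappa(z;\mathbf s)=l\}.$$
We call the sets $S_l$ shells. Put $l_1=0$ and $l_i=\kappa(s_i;s_1,\dots,s_{i-1})$.

For $J=R+\kappa(\cdot;\mathbf s)$ with an integer $R\ge0$, let $K^J$ be the kernel with layers
$$\Gamma_j(z,z')\,1\{j\le J(z)\}\,1\{j\le J(z')\}.$$
By (R), $K-K^J$ vanishes whenever one argument belongs to $\mathbf s$. A kernel $G=\sum_jG_j$ is *admissible* if it is a finite convex combination, layer by layer, of $K$ and kernels of the form $K^J$, possibly with some layers replaced by zero.

Given an admissible $G$ and any list $\mathbf s$, let $\mathbb Q$ be the law of independent Gaussian fields $x_j$ with covariances $G_j$ and means
$$\mu_j(z)=\sum_{i:\,l_i<j}G_j(s_i,z).$$
Define
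$$\Lambda_l(z)=\exp\sum_{j\le l}\Big(x_j(z)-\tfrac12G_j(z,z)\Big),\qquad m_l(z)=2^{-Dl}\Lambda_l(z).$$
Under $\mathbb Q$ we write $M_L=\Lambda_L\,dz$ and $M=\lim_LM_L$. The limit exists by Lemma A.1.

**Multi-indices.** Let $\mathcal I$ be the set of integer sequences $\alpha=(a_1,b_1,\dots,a_k,b_k)$, of any length $k\ge0$, with $a_i\ge0$ and $b_i\ge a_i+4i^3$. Put $|\alpha|=0$ if $k=0$, and otherwise
$$|\alpha|=\max_ia_i+\sum_i(b_i-a_i).$$
Then $k^4\le|\alpha|$ and $a_i,b_i\le|\alpha|$.

For points $u_i,v_i\in\Omega$ and $0\le i\le k$, write
$$\mathbf z_i=(z_1,\dots,z_n,u_1,v_1,\dots,u_i,v_i),\qquad J_i=4(i+1)^3+\kappa(\cdot;\mathbf z_i).$$
For $i\ge1$ put $\delta_i=(K-K^{J_{i-1}})(u_i,v_i)$. Let $\mathcal D_\alpha$ be the set of configurations with $\kappa(u_i;\mathbf z_{i-1})=a_i$ and $\kappa(v_i;u_i)=b_i$ for every $i$. For $1=\tau_0\ge\tau_1\ge\dots\ge\tau_k\ge0$, set
$$G^{(k)}=\sum_{i=0}^{k-1}(\tau_i-\tau_{i+1})K^{J_i}+\tau_kK^{J_k}.$$
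Taking $\mathbb Q$ for the kernel $G^{(k)}$ and the list $\mathbf z_k$, define
$$w(y)=\prod_{i\le n}\Lambda_{l_i}(z_i)\prod_{i\le k}m_{a_i}(u_i)\,m_{b_i}(v_i)\;\cdot\;g^{(2k)}(y)[\mathbf h(u_1),\mathbf h(v_1),\dots,\mathbf h(u_k),\mathbf h(v_k)],\tag{4}$$
with $w(0)=0$. The increment with index $\alpha$ is
$$f_\alpha(g)=2^{-k}\int_{1\ge\tau_1\ge\dots\ge\tau_k\ge0}\int_{\mathcal D_\alpha}\prod_{i\le k}\big(2^{D(a_i+b_i)}\delta_i\big)\;\mathbb E_{\mathbb Q}\,w(M(\mathbf h))\;du\,dv\,d\tau.\tag{5}$$

**Example 3.1.** The empty index gives the model in which a point at distance about $2^{-l}$ from the data sees only the layers $j\le l+4$. The index $(a,b)$ corrects this for one pair of points, at distance about $2^{-a}$ from the data and about $2^{-b}$ from each other.

**Quadrature.** The routine $\mathrm{Shell}(\mathbf s,l)$ draws $i$ uniformly from $\{1,\dots,H\}$, and then $U$ uniformly from $s_i+[-2^{-l},2^{-l}]^D$. It succeeds if $U\in S_l$ and $s_i$ is the first of the points of $\mathbf s$ nearest to $U$. Successful draws have the constant sub-probability density $2^{Dl}/(2^DH)$ on $S_l$.

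Let $\omega_l=e^{-\sqrt l}-e^{-\sqrt{l+1}}$, a probability distribution on $l\ge0$. Draw $l\sim\omega$ and $U$ from $\mathrm{Shell}(\mathbf z_k,l)$. With $H=n+2k$, put
$$T=2^{D}H\,2^{-Dl}\omega_l^{-1}\,\Lambda_{J_k(U)}(U)\,\mathbf h(U),\tag{6}$$
or $T=0$ on failure. The layers of $G^{(k)}$ above $J_k(U)$ vanish at $U$. Hence the conditional mean of $T$ given the field is $M(\mathbf h)$.

To pass from $T$ to $w(M(\mathbf h))$, we cap $w$ at multiples of
$$Y=\big(1\wedge m_{a_*}(u_*)\big)\prod_{i\le k}(1\wedge Y_i),\qquad Y_i=\frac{m_{b_i}(u_i)}{m_{a_i}(u_i)}.\tag{7}$$
Here $*$ is the first index maximizing $a_i$, and $Y=1$ if $k=0$. Let $w_\nu$ be $w$ clipped to $[-2^\nu Y,2^\nu Y]$. For an integer $P\ge1$, put
$$\mathcal Bw(y^1,\dots,y^P)=\frac1{P!}\sum_{\emptyset\ne I\subset\{1,\dots,P\}}(-1)^{P-\#I}(\#I)^P\,w\Big(\frac1{\#I}\sum_{i\in I}y^i\Big).$$
Take $P2^\nu$ copies of $T$ that share one field and are independent given it. Set $\Delta_0=\mathcal Bw_0(T_1,\dots,T_P)$. For $\nu\ge1$, split the copies into $2P$ equal batches with means $y^{i,\pm}$, and set
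$$\Delta_\nu=\mathcal Bw_\nu\Big(\big(\tfrac{y^{i,+}+y^{i,-}}2\big)_{i\le P}\Big)-2^{-P}\sum_{e\in\{+,-\}^P}\mathcal Bw_{\nu-1}\big((y^{i,e_i})_{i\le P}\big).\tag{8}$$

Fix an integer $q\ge2$ and take $P=8q+1$. Let $p'_\nu\propto2^{-(4q+1)\nu}$ be a probability distribution on $\nu\ge0$, and let
$$p_\alpha=\omega_{|\alpha|}\,\big(1+\lfloor|\alpha|^{1/4}\rfloor\big)^{-1}(1+|\alpha|)^{-2k}\ \ge\ c\,e^{-3\sqrt{|\alpha|}}.\tag{9}$$

**Algorithm 1** (one draw of $\widehat f(g)$).

1. Draw $t\sim\omega$, then $k$ uniformly from $\{0,\dots,\lfloor t^{1/4}\rfloor\}$, then each $a_i$ and $b_i$ uniformly from $\{0,\dots,t\}$. Return 0 unless $\alpha\in\mathcal I$ and $|\alpha|=t$. This selects $\alpha$ with probability $p_\alpha$. Draw $\nu\sim p'$.
2. Sort $k$ uniform variables on $[0,1]$ to obtain $\tau$. For $i=1,\dots,k$, draw $u_i$ from $\mathrm{Shell}(\mathbf z_{i-1},a_i)$ and $v_i$ from $\mathrm{Shell}((u_i),b_i)$. If any draw fails, set $\Xi_{\alpha,\nu}=0$ and return 0.
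3. Draw the $P2^\nu$ locations needed in (6). Then draw, under $\mathbb Q$, the finitely many jointly Gaussian values of $\log\Lambda$ that occur in (4), (6) and (7).
4. Put $W=(2^kk!)^{-1}\prod_{i\le k}4^D(n+2i-2)\delta_i$ and $\Xi_{\alpha,\nu}=W\Delta_\nu$. Return $\widehat f(g)=\Xi_{\alpha,\nu}/(p_\alpha p'_\nu)$.

### 3.3 Theoretical results

The first result takes the place of the telescoping sum.

**Proposition 3.2.** *Under Assumptions 3.1 and 3.2, $|f_\alpha(g)|\le Ce^{-c|\alpha|}$ and $f(g)=\sum_{\alpha\in\mathcal I}f_\alpha(g)$.*

*Proof.* See Appendix A.3. ∎

The second takes the place of (3). The cost is subexponential in $|\alpha|$, so any positive decay rate is enough. This is why the whole subcritical range can be reached.

**Proposition 3.3.** *Under Assumptions 3.1 and 3.2, $\sum_\nu\mathbb E\,\Xi_{\alpha,\nu}=f_\alpha(g)$, and*
$$\|\Xi_{\alpha,\nu}\|_q\le Ce^{-c|\alpha|}2^{-(4q+1)\nu},\qquad\|\mathrm{COST}(\Xi_{\alpha,\nu})\|_q\le Ce^{C|\alpha|^{1/4}}16^\nu .$$

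*Proof.* See Appendix A.4. ∎

**Theorem 3.1.** *Let Assumption 3.1 hold.*

*(i) If $g$ satisfies Assumption 3.2, then $\mathbb E\widehat f(g)=f(g)$. Both $\widehat f(g)$ and its cost have a finite $q$th moment.*

*(ii) If $\mathsf L$ and $\varphi\mathsf L$ satisfy Assumption 3.2, there is an unbiased estimator of $\pi(\varphi)$ with finite variance and finite expected cost. The average $\widehat\varphi^N$ of $N$ independent copies therefore satisfies*
$$\mathbb E\widehat\varphi^N=\pi(\varphi),\qquad\mathbb E\big(\widehat\varphi^N-\pi(\varphi)\big)^2\le\frac CN,\qquad\mathbb E\,\mathrm{COST}(\widehat\varphi^N)\le CN.$$

*Proof.* See Appendix A.5. ∎

No convergence rate has to be estimated, and no lower bound $Z_{\min}$ on the normalizing constant is needed. Table 1 compares the methods.

| Method | Smoothness | Bias | Needs $Z_{\min}$ | Quantities of interest |
|---|---|---|---|---|
| MISMC [16] | $r>1$ | discretization and ratio | yes | bounded Lipschitz |
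| rMISMC [17] | $r>1$ | ratio | yes | bounded Lipschitz |
| This paper | any $r\ge0$ with $M\ne0$ | none | no | Assumption 3.2 |

*Table 1: Conditions for canonical complexity with the spectral prior.*

The result concerns the order of complexity. The constants in the proof are very large, their dependence on $n$ is not tracked, and we report no numerical experiments. Critical chaos, $\lambda=2D$, needs a different normalization and is not covered.

## 4 Verification of assumption

**Proposition 4.1.** *The isotropic prior with $r=0$ and $\lambda<2D$ satisfies Assumption 3.1.*

*Proof.* Poisson summation gives
$$K(z,z')=\sum_{m\in\mathbb Z^D}\phi(\|z-z'+2m\|)-\rho_0^2,\qquad\phi(t)=\lambda\,\mathsf K_0(\pi\sqrt{\theta_3}\,t),$$
where $\rho_0^2=\theta_2\theta_3^{-D/2}$ and $\mathsf K_0(t)=\int_1^\infty e^{-ts}(s^2-1)^{-1/2}ds$ is the modified Bessel function. Since $\phi$ is completely monotone, Taylor's formula at infinity yields $\phi(\|z\|)=\int_0^\infty B_t(z)\varpi(t)\,dt$, with
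$$B_t(z)=t^{-D}\Big(1-\frac{\|z\|}t\Big)_+^{D+1},\qquad\varpi(t)=\frac{t^{2D+1}|\phi^{(D+2)}(t)|}{(D+1)!}.$$
The weight $\varpi$ decays exponentially at infinity, and $\varpi(t)\sim\lambda t^{D-1}$ as $t\to0$.

By Askey's theorem [2], $(1-\|z\|)_+^{e}$ is positive definite on $\mathbb R^{D'}$ when $e\ge\lfloor D'/2\rfloor+1$. For $e=D+1$ this covers both $D'=D$ and $D'=D+2$. The radial derivative of a $D$-dimensional radial Fourier transform is a negative multiple of the $(D+2)$-dimensional transform of the same profile. Hence $\widehat B_t(\xi)=\widehat B_1(t\xi)$ is nonnegative and nonincreasing in $t$.

Put $\phi_j=\int_0^\infty B_{t\vee2^{-j}}\,\varpi(t)\,dt$. This function is Lipschitz and positive definite. It has the same integral as $\phi(\|\cdot\|)$, and agrees with it for $\|z\|\ge2^{-j}$. For $j\ge j_0$ define, as a function of $z-z'$,
$$\Gamma_j=\phi_{j+1}-\phi_j=\int_0^{2^{-j}}\big(B_{t\vee2^{-j-1}}-B_{2^{-j}}\big)\varpi(t)\,dt.$$
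Its Fourier transform is nonnegative and it satisfies (R). Its Lipschitz constant is at most $C2^{j(D+1)}2^{-jD}$, which gives (L). Moreover,
$$\Gamma_j(0)\to\lambda\int_0^1\big((t\vee\tfrac12)^{-D}-1\big)t^{D-1}dt=\lambda\log2,$$
so (S) holds if $j_0\ge1$ is large enough.

Finally, set $\Gamma_j=0$ for $1\le j<j_0$, and $\Gamma_0=\sum_m\phi_{j_0}(\cdot+2m)-\rho_0^2$. The subtraction removes exactly the constant Fourier mode, so $\Gamma_0$ is positive semidefinite. It is Lipschitz, and the layers sum to $K$ on $\Omega$. ∎

**Corollary 4.1.** *For either spectrum in (1), in any dimension, the conclusion of Theorem 3.1(ii) holds whenever the model exists. For $r>0$, an evaluation of $K$ is counted as one unit of cost.*

*Proof.* For $r=0$, use Proposition 4.1. For $r>0$ no expansion is needed. Take $U$ uniform on $\Omega$, and let $T$ be $\mathbf h(U)$ times the density of $M_{\mathbf z}$ at $U$. Apply Lemma A.3 with $w=c_{\mathbf z}g$, $Y=1$ and $V=CM_{\mathbf z}(1)^{-n_0}$. The required moments are finite by Jensen's inequality, since the logarithm of the density is Gaussian with bounded mean and variance. The cost of $\Delta_\nu$ is $O(8^\nu)$. Thus $\Delta_\nu/p'_\nu$, with $\nu\sim p'$, has the properties in Theorem 3.1(i), and the proof of part (ii) applies unchanged. ∎

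## Appendix A Proofs

### A.1 Proof relating to Proposition 3.1

Write $x=\sum_i\xi_ie_i$, where the $\xi_i$ are independent standard normal variables and $e_i$ is a multiple of a sine or cosine with frequency $\mathbf k(i)$. For $t>0$ put
$$\vartheta_i=e^{-t\|\mathbf k(i)\|^2},\qquad\Sigma_t=\sum_i\vartheta_i(\xi_i^2-1),\qquad K_t(z-z')=\sum_i\vartheta_ie_i(z)e_i(z').$$

Suppose that both expectations in the proposition are finite. The variable $\widehat\Phi\,1\{i\notin\mathcal S\}$ does not depend on $\xi_i$. The variables $1\{i\in\mathcal S\}(\xi_i^2-1)$ have second moments $2\mathbb P(i\in\mathcal S)$. They are orthogonal, since of any two coefficients the one read later is independent of everything read before it. Therefore, uniformly in $t$,
$$|\mathbb E\Phi\Sigma_t|=\Big|\mathbb E\,\widehat\Phi\sum_{i\in\mathcal S}\vartheta_i(\xi_i^2-1)\Big|\le\big(2\,\mathbb E\widehat\Phi^2\;\mathbb E\#\mathcal S\big)^{1/2}.\tag{10}$$

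Let $\mathsf M=e^{\theta_1}M_{\mathbf z}$. Its mass is finite and positive by Lemma A.1, as explained in Section A.3. It equals $e^{\xi_ie_i}$ times a measure independent of $\xi_i$. Two Gaussian integrations by parts in each $\xi_i$ give
$$\mathbb E\Phi\Sigma_t=\mathbb E\Big[e^{-\mathsf M(1)}\Big(\iint K_t(z-z')\,\mathsf M(dz)\mathsf M(dz')-K_t(0)\mathsf M(1)\Big)\Big].$$
As $t\to0$ we have $K_t(0)\to\infty$. Off the diagonal $K_t$ has a finite limit, because it is $K$ smoothed by a heat kernel. Also $|K_t|\le K_t(0)$, and $\mathsf M$ has no atoms. Dominated convergence gives
$$\frac{\mathbb E\Phi\Sigma_t}{K_t(0)}\to-\mathbb E\big[\mathsf M(1)e^{-\mathsf M(1)}\big]<0,$$
which contradicts (10). ∎

### A.2 Moment estimates

Suppose that $|z-z'|\le2^{-l}$ and $1\le j\le l\wedge\kappa(z;\mathbf s)$. Then $\operatorname{dist}(z',\mathbf s)<2^{1-j}$. Consequently
$$|l\wedge\kappa(z;\mathbf s)-l\wedge\kappa(z';\mathbf s)|\le1\qquad\text{if }|z-z'|\le2^{-l}.\tag{11}$$
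So the indicators $1\{j\le J(z)\}$ and $1\{j\le J(z')\}$ differ for at most one $j\le l$. It follows that every admissible kernel satisfies (R), (S) and
$$\sum_{j\le l}|G_j(u,z)-G_j(u,z')|\le C\qquad\text{if }|z-z'|\le2^{-l},\tag{12}$$
with one common constant. Put $\eta_0=D\log2-\sigma^2/2>0$, $\chi=1\wedge(\eta_0/\sigma^2)$ and $\eta=\chi\eta_0/2$.

**Lemma A.1.** *The following hold under $\mathbb Q$. The constants do not depend on the admissible kernel, the list of $H\ge1$ points, the levels, $z$, or $p\ge1$.*

*(a) For $l'\le l$, $\mathbb E(m_l(z)/m_{l'}(z))^\chi\le e^{CH-\eta(l-l')}$. Also $\mathbb E\,m_l(z)^\chi\le e^{CH-\eta l}$.*

*(b) For bounded $h$, $M_L(h)$ converges in probability to the finite limit $M(h)=\sum_l\lim_LM_L(h1_{S_l})$.*

*(c) Let $A_l(z)=m_l(z)/M(1)$. Then $\mathbb EA_l(z)^p$ and $\mathbb EM(1)^{-p}$ are at most $e^{C(p+H)^3}$.*

*Proof.* If $|z-z'|\le2^{-l}$, then by (12) the Gaussian variable $\log(\Lambda_l(z)/\Lambda_l(z'))$ has mean $O(H)$ and variance $O(1)$. The same is true of each single layer at a point. For such $z,z'$, and for $t\ge1$, we obtain
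$$\mathbb E\Big(\frac{\Lambda_l(z)}{\Lambda_l(z')}\Big)^{p}\le e^{C(p+H)^2},\qquad\mathbb E\Big(\frac{\Lambda_{l+t}(z)}{\Lambda_l(z)}\Big)^{\pm p}\le e^{Ct(p+H)^2},\qquad\mathbb E\Lambda_0(z)^{\pm p}\le e^{Cp^2}.\tag{13}$$

(a) The point $s_i$ contributes to $\mu_j(z)$ only if $l_i<j$ and $|s_i-z|<2^{-j}$. For the first such point, positive semidefiniteness gives
$$G_j(s_i,z)-\tfrac12G_j(z,z)\le\tfrac12G_j(s_i,s_i)\le\tfrac12\sigma^2.$$
Any later such point is at distance less than $2^{1-j}$ from an earlier one, which forces $j=l_i+1$. This happens at most once for each $i$. Hence $\log(m_l(z)/m_{l'}(z))$ has mean at most $\sigma^2H-\eta_0(l-l')$ and variance at most $\sigma^2(l-l')$. The first bound follows. The second follows by independence of the layers.

(b) On $S_l$ the means $\mu_j$ vanish for $j>l$. So for $h\ge0$, the sequence $(M_L(h1_{S_l}))_{L\ge l}$ is a nonnegative martingale, and it converges. Moreover,
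$$M_l(S_l)\le\sum_{i\le H}m_l(s_i)\cdot2^{Dl}\int_{|z-s_i|\le2^{-l}}\frac{\Lambda_l(z)}{\Lambda_l(s_i)}\,dz.$$
Conditional Jensen, subadditivity of $y^{\chi/2}$, Cauchy–Schwarz, part (a) and (13) give
$$\mathbb EM_L(S_l)^{\chi/2}\le e^{CH^2-\eta l/2}.\tag{14}$$
This also holds for $L<l$, as we see by deleting the layers above $L$. The deep shells are thus negligible uniformly in $L$, which proves (b).

(c) By Fatou's lemma we may assume that there are finitely many layers, so that $M=\Lambda_\infty\,dz$.

First let the layers be centred. For a dyadic cube $B$ of side $2^{-l'}$, put $X_B=2^{Dl'}\int_B\Lambda_\infty/\Lambda_{l'}$, which has mean one. By the Cameron–Martin formula, $\mathbb EX_B^{1+\chi/2}$ is the average over $z\in B$ of $\mathbb E_{\mathbb Q}X_B^{\chi/2}$. Here $\mathbb Q$ corresponds to the list $(z)$ and to the kernel with its layers $j\le l'$ deleted. Up to a null set, $B$ meets only shells with $l\ge l'$. The computation giving (14), with $m_l/m_{l'}$ in place of $m_l$, yields
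$$\mathbb EX_B^{1+\chi/2}\le C\sum_{l\ge l'}e^{-\eta(l-l')/2}\le C.$$
The Paley–Zygmund inequality now gives $\mathbb P(X_B\ge\frac12)\ge c$.

Return to the given list, and fix a dyadic cube of side $2^{-l}$ containing $z$. For $t\ge t_0=\lceil\log_2(8H)\rceil$, take every second subcube of side $2^{-l-t}$ along one edge. Each point of $\mathbf s$ is at distance less than $2^{-l-t}$ from at most two of these. After discarding such subcubes, at least $2^{t-2}$ remain. On them the layers $j>l+t$ are centred, and are independent from one subcube to another. Let $\mathcal E_t$ be the event that $X_B\ge\frac12$ for one of them. Then $\mathbb Q(\mathcal E_t^c)\le e^{-c2^t}$.

On $\mathcal E_t$, let $\widetilde M$ be the probability measure proportional to $(\Lambda_\infty/\Lambda_{l+t})\,dz$ on the first such subcube. Then $M(1)\ge2^{-D(l+t)-1}\int\Lambda_{l+t}\,d\widetilde M$, so Jensen's inequality gives
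$$A_l(z)^{2p}\le2^{2p(Dt+1)}\int\Big(\frac{\Lambda_l(z)}{\Lambda_{l+t}(z')}\Big)^{2p}\widetilde M(dz').$$
Both $\mathcal E_t$ and $\widetilde M$ are independent of the layers $j\le l+t$. By (13), $\mathbb E[A_l(z)^{2p};\mathcal E_t]\le e^{Ct(p+H)^2}$. Almost surely some $\mathcal E_t$ occurs. Splitting according to the first one and applying Cauchy–Schwarz,
$$\mathbb EA_l(z)^p\le e^{Ct_0(p+H)^2}+\sum_{t>t_0}e^{Ct(p+H)^2-c2^t}\le e^{C(p+H)^3}.$$
The last step uses $t(p+H)^2\le t^3+(p+H)^3$. The bound for $M(1)^{-1}=A_0(z)/\Lambda_0(z)$ follows from (13). ∎

**Lemma A.2.** *Fix $P$ and $p\ge1$, and let $H=n+2k$. For every $\alpha$, $\tau$ and configuration in $\mathcal D_\alpha$, there is a function $V$ of the field such that*
$$\|w^{(j)}(y)\|\le YV\,M(1)^{-j}\quad\text{for }0\le j\le P+1,\ y\in\mathsf C,\ |y-M(\mathbf h)|\le\tfrac12M(1),$$
*and*
$$\|V\|_p\le e^{CH^3},\qquad\|Y\|_p\le e^{CH^3-c|\alpha|}.$$
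*The same bounds hold, with the same constants, if the layers above any level $L$ are deleted.*

*Proof.* By Assumption 3.2 we may define $V$ through
$$YV=C^{k+1}(2k+P+1)!\;M(1)^{-n_0}\prod_{i\le n}\Lambda_{l_i}(z_i)\prod_{i\le k}A_{a_i}(u_i)A_{b_i}(v_i).$$
To divide by $Y$, use the identities
$$\frac{A_{b_i}(v_i)}{1\wedge Y_i}=\frac{\Lambda_{b_i}(v_i)}{\Lambda_{b_i}(u_i)}\big(A_{b_i}(u_i)\vee A_{a_i}(u_i)\big),\qquad\frac{A_l(z)}{1\wedge m_l(z)}=A_l(z)\vee\frac1{M(1)}.\tag{15}$$
They show that $V$ is a deterministic factor of size at most $e^{CH^2}$ times a product of at most $2H$ random factors. The levels $l_1,\dots,l_n$ are fixed by the data. By (13) and Lemma A.1(c), each random factor has $p'$th moment at most $e^{C(p'+H)^3}$. Hölder's inequality with $p'=2Hp$ gives the bound on $V$.

The variable $Y_i$ depends only on the values $x_j(u_i)$ with $j>a_i$. At these levels $G_j(u_i,u_{i'})=0$ for all $i'<i$. Hence the $Y_i$ are independent. Since $Y\le1$, Cauchy–Schwarz and Lemma A.1(a) give, for $k\ge1$,
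$$\mathbb EY^p\le\mathbb EY^{\chi/2}\le\Big(\mathbb E\,m_{a_*}(u_*)^\chi\prod_i\mathbb EY_i^\chi\Big)^{1/2}\le e^{CH^2-\eta|\alpha|/2}.$$
The case $k=0$ is immediate. ∎

Because $k^4\le|\alpha|$, we have
$$e^{CH^3}(C|\alpha|)^k\le C'e^{C'|\alpha|^{3/4}}.\tag{16}$$
Such factors are absorbed by $e^{-c|\alpha|}$ at the price of a smaller $c$.

### A.3 Proof relating to Proposition 3.2

*Finitely many layers.* First delete the layers of $K$ above $L$. For an admissible $G$ with centred layers, put
$$F_G(\mathbf s;g)=\mathbb E\Big[\prod_i\Lambda_L(s_i)\;g(M_L(\mathbf h))\Big].$$
Let $G'$ and $G''$ be admissible, and suppose that $G''-G'$ vanishes whenever one argument belongs to $\mathbf s$. Realize $G^t=(1-t)G'+tG''$ by $x^t=\sqrt{1-t}\,x'+\sqrt t\,x''$, with $x'$ and $x''$ independent. Then
$$\operatorname{Cov}\big(\partial_tx^t(u),x^t(v)\big)=\tfrac12(G''-G')(u,v).$$
Differentiate in $t$ and apply Gaussian integration by parts. The diagonal terms cancel against the derivative of the variance correction, and the terms involving a point of $\mathbf s$ vanish. What remains is
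$$\frac d{dt}F_{G^t}(\mathbf s;g)=\frac12\iint(G''-G')(u,v)\,F_{G^t}\big(\mathbf s,u,v;\,g''[\mathbf h(u),\mathbf h(v)]\big)\,du\,dv.\tag{17}$$
The interchanges are justified because $\sup|x'|$ and $\sup|x''|$ have Gaussian tails, and the derivatives of $g$ are bounded by powers of $1/y_0$.

Write $\overline G^{(k)}=G^{(k)}+\tau_k(K-K^{J_k})$. Then $\overline G^{(0)}=K$, and
$$G^{(k)}+\tau_{k+1}(K-K^{J_k})=\overline G^{(k+1)}.$$
Let $g_k$ denote the derivative of $g$ appearing in (4). Integrating (17) from $G^{(k)}$ to $\overline G^{(k)}$ gives
$$F_{\overline G^{(k)}}(\mathbf z_k;g_k)=F_{G^{(k)}}(\mathbf z_k;g_k)+\frac12\int_0^{\tau_k}\!\iint\delta_{k+1}\,F_{\overline G^{(k+1)}}(\mathbf z_{k+1};g_{k+1})\,du_{k+1}\,dv_{k+1}\,d\tau_{k+1}.$$
We iterate this identity. The iteration stops once $4(k+1)^3\ge L$, since then $\delta_{k+1}=0$.

Next we identify the domain of integration, ignoring the null set where two points coincide. Write $\kappa=\kappa(\cdot;\mathbf z_{i-1})$ and $b=\kappa(v_i;u_i)$. If $\delta_i\ne0$, then (R) gives $b>4i^3+\kappa(u_i)\wedge\kappa(v_i)$. By (11) with $l=b$, the values $\kappa(u_i)$ and $\kappa(v_i)$ differ by at most one, so $b\ge4i^3+\kappa(u_i)$. The integration may therefore be restricted to the disjoint sets $\mathcal D_\alpha$, $\alpha\in\mathcal I$.

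On $\mathcal D_\alpha$ we have $|\delta_i|\le\sigma^2b_i$, and (11) gives $\kappa(v_i)\le a_i+1<b_i$. Thus the levels attached to $u_i$ and $v_i$ as members of the list $\mathbf z_k$ are $a_i$ and $b_i$.

For any list, the variables $x_j(s_i)$ with $j>l_i$ are independent, by (R). Hence $\prod_i\Lambda_L(s_i)/\Lambda_{l_i}(s_i)$ is exactly the density of $\mathbb Q$ with respect to the centred law. It follows that
$$F_{G^{(k)}}(\mathbf z_k;g_k)=\prod_{i\le k}2^{D(a_i+b_i)}\;\mathbb E_{\mathbb Q}\,w(M_L(\mathbf h)).$$
We have shown that $F_K(\mathbf z;g)=\sum_\alpha f_\alpha(g)$ when the layers above $L$ are deleted.

*The limit of the right side.* By Lemma A.2, $|\mathbb E_{\mathbb Q}w(M_L(\mathbf h))|\le e^{CH^3-c|\alpha|}$, uniformly in $L$. The simplex of times has volume $1/k!$, and
$$\operatorname{vol}\mathcal D_\alpha\le\prod_{i\le k}4^D(n+2i-2)\,2^{-D(a_i+b_i)}.$$
By (16), the integrand of (5) therefore has a bound, independent of $L$, whose integral is at most $Ce^{-c|\alpha|}$. By (9) this is at most $Cp_\alpha$, so it is summable over $\alpha$.

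For a fixed configuration, $\delta_i$ and $w$ do not depend on $L$ once $L$ is large. The variables $w(M_L(\mathbf h))$ converge in probability by Lemma A.1, and are bounded in $L^2$ by Lemma A.2. So their expectations converge, and dominated convergence gives the limit $\sum_\alpha f_\alpha(g)$.

*The limit of the left side.* For large $L$, the Cameron–Martin formula writes the left side as
$$c_{\mathbf z}\,\mathbb E\,g\Big(\int\mathbf h\;e^{\sum_i\sum_{j\le L}\Gamma_j(z_i,\cdot)}\,dM_L\Big).$$
The shift here differs from the mean under $\mathbb Q$, for the list $\mathbf z$, by the fixed bounded function $\sum_i\sum_{j\le l_i}\Gamma_j(z_i,\cdot)$. On each shell the shift eventually equals $\sum_iK(z_i,\cdot)$. By Lemma A.1(b), the argument of $g$ converges in probability to $M_{\mathbf z}(\mathbf h)$, which is finite. Lemma A.1(c) gives $M_{\mathbf z}(1)>0$ and uniform integrability. The limit is $f(g)$. ∎

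### A.4 Proof relating to Proposition 3.3

**Lemma A.3.** *Let $P\ge1$, $q\ge2$ and $q'=2q(P+3)$. Given a $\sigma$-field $\mathcal F$, let the copies of $T$ be i.i.d. in a convex set $\mathsf C'$, with mean $\bar y\in\mathsf C'$ and $\bar y_0>0$. Let $w:\mathsf C'\to\mathbb R$, $Y>0$ and $V\ge0$ be $\mathcal F$-measurable. Suppose that $w$ is smooth, with $\|w^{(j)}(y)\|\le YV\bar y_0^{-j}$ for $0\le j\le P+1$, on $\{y\in\mathsf C':|y-\bar y|\le\bar y_0/2\}$. Then the differences (8) satisfy*
$$\|\Delta_\nu\|_q\le C\|Y\|_{2q}\Big(1+\|V\|_{q'}+\big\||T|/\bar y_0\big\|_{q'}\Big)^{P+3}2^{-\nu(P+1)/2},$$
*where $C$ depends only on $P$, $q$ and the dimension of $T$. If these norms are finite, then $\sum_\nu\mathbb E\Delta_\nu=\mathbb Ew(\bar y)$.*

*Proof.* Let $\psi$ be a polynomial of degree at most $P$. Apply the polarization identity to the homogeneous polynomial $t^P\psi(y/t)$ at the points $(y^i,1)$. It shows that $\mathcal B\psi$ is affine in each argument, and that $\mathcal B1=1$. So (8) vanishes if both $w_\nu$ and $w_{\nu-1}$ are replaced by $\psi$.

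The case $\nu=0$ follows from $|\Delta_0|\le CY$. For $\nu\ge1$, put $\epsilon=\max_{i,\pm}|y^{i,\pm}-\bar y|/\bar y_0$. The conditional Marcinkiewicz–Zygmund inequality gives
$$\|\epsilon\|_{q'}\le C2^{-\nu/2}\big\||T|/\bar y_0\big\|_{q'}.$$
On the event $\mathcal G=\{\epsilon\le\frac12,\ V\le2^{\nu-1}\}$ no clipping occurs. Subtracting the Taylor polynomial of degree $P$ at $\bar y$ gives $|\Delta_\nu|\le CYV\epsilon^{P+1}$ there. Off $\mathcal G$ we have $|\Delta_\nu|\le C2^\nu Y$. Therefore
$$|\Delta_\nu|\le CY\Big(V\epsilon^{P+1}+2^\nu\epsilon^{P+3}+2^{-\nu(P+2)}V^{P+3}\Big),$$
and Hölder's inequality proves the bound.

The partial sum of the $\mathbb E\Delta_{\nu'}$ up to $\nu$ telescopes to the expectation of the first term of (8). That term differs from $w(\bar y)$ by at most $CY\big(V\epsilon+(2^\nu+V)1_{\mathcal G^c}\big)$. By the same estimates, this tends to zero in $L^1$. ∎

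Now condition on a successful step 2 of Algorithm 1, and let $R=4(k+1)^3$. By (6), a successful quadrature draw satisfies
$$\frac{|T|}{M(1)}=2^{D(R+1)}H\,\omega_l^{-1}A_{l+R}(U).$$
For fixed $p$, the second identity in (15), Cauchy–Schwarz and Lemma A.1 give $\mathbb EA_l(z)^p\le e^{CH^3-\eta l/2}$. The pair $(l,U)$ is independent of the field, so
$$\mathbb E\Big(\frac{|T|}{M(1)}\Big)^p\le e^{CH^3}\sum_l\omega_l^{1-p}e^{-\eta l/2}\le e^{CH^3}.$$
Apply Lemma A.3 with $\mathsf C'=\mathsf C\cup\{0\}$ and with $\mathcal F$ generated by the field. Using Lemma A.2 and $P=8q+1$, we obtain
$$\|\Delta_\nu\|_q\le e^{CH^3-c|\alpha|}2^{-(4q+1)\nu},\qquad\sum_\nu\mathbb E\Delta_\nu=\mathbb E_{\mathbb Q}\,w(M(\mathbf h)).$$
Since $|W|\le(C|\alpha|)^k$, the moment bound follows from (16).

Successful outcomes of step 2 have the constant density
$$k!\prod_{i\le k}\frac{2^{D(a_i+b_i)}}{4^D(n+2i-2)}$$
on the domain of (5). Multiplying this by $W$ gives the weight in (5), so $\sum_\nu\mathbb E\,\Xi_{\alpha,\nu}=f_\alpha(g)$.

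Step 3 involves at most $n+3k+P2^\nu$ Gaussian variables. Let $l_{\max}$ be the largest level drawn for (6). Each mean or covariance is a sum of at most $CH^2(|\alpha|+R+l_{\max})$ multiples of layer values. Including the Cholesky factorization and the evaluations of $w$, the total cost is at most
$$C^{k+1}8^\nu(1+|\alpha|+l_{\max}).$$
The distribution $\omega$ has all moments, so $\|l_{\max}\|_q\le C2^\nu$. Since $k\le|\alpha|^{1/4}$, the cost bound follows. ∎

### A.5 Proof relating to Theorem 3.1

(i) Proposition 3.3 and (9) give $\|\Xi_{\alpha,\nu}\|_q\le Cp_\alpha p'_\nu$. Hence $\|\widehat f(g)\|_q\le C$. By Fubini's theorem and Proposition 3.2,
$$\mathbb E\widehat f(g)=\sum_{\alpha,\nu}\mathbb E\,\Xi_{\alpha,\nu}=\sum_\alpha f_\alpha(g)=f(g).$$
The $q$th moment of the cost is at most
$$C\sum_t\omega_te^{Ct^{1/4}}\sum_\nu p'_\nu16^{q\nu}<\infty.$$

(ii) We debias the ratio as in [6]. Let $T=(\widehat f(\mathsf L),\widehat f(\varphi\mathsf L))$, with both components generated by Algorithm 1 for the moment order 16. Its mean $\bar y$ is deterministic, and $\bar y_0=f(\mathsf L)>0$. Take $w(y)=y_1/y_0$ for $y_0>0$, and $w(y)=0$ otherwise.

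Lemma A.3 applies with $\mathsf C'=\mathbb R^2$, $P=1$, $q=2$, $Y=1$ and a constant $V$. It gives $\|\Delta_\nu\|_2\le C2^{-\nu}$ and $\sum_\nu\mathbb E\Delta_\nu=\pi(\varphi)$. The expected cost of $\Delta_\nu$ is at most $C2^\nu$.

Draw $\nu$ with probability $p''_\nu\propto2^{-3\nu/2}$ and return $\Delta_\nu/p''_\nu$. This estimator is unbiased. Its second moment and its expected cost are both at most $C\sum_\nu2^{-\nu/2}<\infty$. ∎
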